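# The Concentration Threshold of a Markov Tree Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a path, concentration of a finite Markov chain is governed by its second eigenvalue $\lambda$, even when its contraction coefficient is much larger. We ask what governs it on the $d$-ary tree. We show that McDiarmid's inequality holds uniformly in the depth if and only if $d\lambda_d^2<1$, for a sequence $\lambda=\lambda_1\le\lambda_2\le\cdots$ of transport rates of the kernel. We have $\lambda_d=\lambda$ whenever the root cannot be reconstructed. As $d\to\infty$, however, $\lambda_d$ tends to the best rate $\kappa$ of a Markovian coupling, with an error $O(d^{-1/2})$ whose order is sharp. For a positive kernel the limit is never attained unless $\kappa=\lambda$. In particular, the Kesten–Stigum condition $d\lambda^2<1$ does not imply concentration. Lipschitz functions can have nearly maximal variance for a three-state chain with $\lambda=0$, and, on the binary tree, for reversible chains with arbitrarily small $\lambda$.

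## 1 Introduction

### 1.1 Background

Marton [10] extended McDiarmid's inequality to Markov chains with contraction coefficient $\theta<1$. Kontorovich [8] replaced her coupling argument by the Markov contraction lemma, and so obtained concentration for Markov tree processes of bounded width. He remarked that, for chains, the same computation lets one substitute spectral estimates for $\theta$. On a path, then, coupling can be dispensed with and the second eigenvalue is what matters. We ask whether this remains true on a tree that branches, and, if it does not, which coefficient takes over.

Two sufficient conditions are known on the $d$-ary tree. Shriver [15] proved Gaussian concentration when $d\beta^2<1$, where the kernel contracts some transportation metric by the factor $\beta$. He also showed that this threshold is correct for the Ising model. Optimizing over the metric gives the condition $d\kappa^2<1$, where $1-\kappa$ is the best available curvature in the sense of Ollivier [14]. The number $\kappa$ is also the best rate of a Markovian coupling, and Burdzy and Kendall [1] showed that such rates can be worse than the spectral one.

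The second condition comes from Glauber dynamics. Following Martinelli, Sinclair and Weitz [11], Sly and Zhang [16] proved a log-Sobolev inequality for reversible kernels that satisfy $d\lambda^2<1$, non-reconstruction and a connectivity condition.

In the other direction, linear statistics rule out concentration above the Kesten–Stigum bound $d\lambda^2=1$ [6]. This bound is the exact threshold for census reconstruction [13], for reconstruction under heavy noise [5], and for low-degree polynomials [4]. Unrestricted reconstruction can beat it, even when $\lambda=0$ [12, 13]. That alone says little about Lipschitz functions. The Potts model with many states is reconstructible below the bound [12], yet it is concentrated there by [15].

### 1.2 Main results

Run the process from two different root states, and couple the two configurations on level $n$ so as to minimize the expected fraction of disagreements. Let $\theta_n$ be this minimum for the worst pair of root states, and put $\lambda_d=\lim\theta_n^{1/n}$. (For the Ising model this distance was considered by Hopkins and Li [3].) We prove the following.

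- Dimension-free concentration holds exactly when $d\lambda_d^2<1$. Otherwise, on $N$ vertices, the largest variance of a $1$-Lipschitz function is $N^{2+2\log_d\lambda_d+o(1)}$ (Theorem 4).
- The rates satisfy $\lambda=\lambda_1\le\lambda_2\le\dots\le\kappa\le\theta$ and $\lambda_d=\kappa-O(d^{-1/2})$ (Theorem 5).
- Non-reconstruction implies $\lambda_d=\lambda$. For a positive kernel, $\lambda_d=\kappa$ is possible only if $\kappa=\lambda$ (Theorem 6).
- Concentration can fail arbitrarily far below the Kesten–Stigum bound, already with three states (Theorem 8) or on the binary tree (Theorem 9).

The sufficiency half of the first statement is a standard martingale argument. The main contribution is Theorem 5. A coupling of two tree processes may use all of the future, and on a path this freedom yields the spectral rate. Theorem 5 shows that, as the branching grows, it gives no advantage over a Markovian coupling.

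Section 2 collects the basic lemmas. Sections 3, 4 and 5 treat the threshold, the limit $d\to\infty$ and the cases of equality. Section 6 contains the two examples.

### 1.3 Notation and definitions

The state space $\Omega$ is finite, with $q=|\Omega|\ge2$. The kernel $P$ is column-stochastic. We write $e_a$ for the point mass at $a$ and $P_a=Pe_a=P(\cdot\mid a)$. The norm $\|\cdot\|$ is total variation, that is, half the $\ell_1$ norm. A signed measure is *balanced* if its total mass is zero. We put $\theta=\max_{a,b}\|P_a-P_b\|$ and let $\lambda$ be the spectral radius of $P$ on balanced vectors.

For a pseudometric $\rho$ on a finite set and a balanced $h$, Kantorovich duality gives
$$
|h|_\rho:=\max_{\varphi\ 1\text{-Lipschitz}}h\varphi=\min\Big\{\sum_{a,b}J(a,b)\rho(a,b):\ J\ge0,\ h=\sum_{a,b}J(a,b)(e_a-e_b)\Big\}. \tag{1}
$$
If $h$ is the difference of two distributions, this is the least expected distance in a coupling of them. We write $|\cdot|_H$ when $\rho$ is the unnormalized Hamming metric. For a pseudometric $\rho$ on $\Omega$, define
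$$
(W\rho)(a,b)=|P_a-P_b|_\rho,\qquad \kappa=\inf\{\beta:\ W\rho\le\beta\rho\text{ for some metric }\rho\}.
$$

Let $T_n$ be the $d$-ary tree of depth $n$, with root $o$, levels $L_0,\dots,L_n$ and $N$ vertices. The Markov tree process $(X_v)$ has kernel $P$ on every edge. Its law on $\Omega^{T_n}$ is $\mu$. Let $\mu_a^n$ be the law of $X_{L_n}$ given $X_o=a$. Then
$$
\mu_a^{n+1}=(\nu_a^n)^{\otimes d},\qquad\text{where }\ \nu_a^n=\sum_cP(c\mid a)\,\mu_c^n .
$$
We write a configuration on $L_{n+1}$ as $x=(x^1,\dots,x^d)$, according to the $d$ subtrees of the root. For balanced $h\in\mathbb R^\Omega$, put
$$
M_n(h)=d^{-n}\Big|\sum_ah(a)\mu_a^n\Big|_H,\qquad \rho_n(a,b)=M_n(e_a-e_b),\qquad \theta_n=\max_{a,b}\rho_n(a,b).
$$
Thus $\rho_0$ is the discrete metric. *Non-reconstruction* means that $\max_{a,b}\|\mu_a^n-\mu_b^n\|\to0$.

We call $(P,d)$ *concentrated* if there is a $C<\infty$ with the following property. For every $n$, every root distribution, and every $f$ satisfying $|f(x)-f(y)|\le\sum_v\ell_v\mathbf 1\{x_v\ne y_v\}$ with weights $\ell_v\ge0$,
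$$
\mu\{|f-\mu f|>t\}\le2\exp\Big(-\frac{2t^2}{C^2\|\ell\|_2^2}\Big)\qquad(t>0). \tag{2}
$$

## 2 Transport and tensorization

The map $W$ takes pseudometrics to pseudometrics. It is monotone, continuous and positively homogeneous. By (1), every seminorm $M$ on balanced vectors satisfies
$$
M(h)\le|h|_\sigma,\qquad\text{where }\ \sigma(a,b)=M(e_a-e_b). \tag{3}
$$
In particular, $M_n(h)\le\theta_n\|h\|$ and $|Ph|_\rho\le|h|_{W\rho}$.

**Lemma 1.**

(a) *If $\zeta$ is a balanced measure on one set of coordinates and $\pi$ is a signed measure on the others, then $|\zeta\otimes\pi|_H\le2\|\pi\|\,|\zeta|_H$.*

(b) *$\rho_{n+1}(a,b)=M_n(P_a-P_b)\le(W\rho_n)(a,b)$.*

*Proof.* For (a), freeze the coordinates of $\pi$ in a test function. For (b), drop the superscript $n$ and write
$$
\nu_a^{\otimes d}-\nu_b^{\otimes d}=\sum_{i=1}^d\nu_b^{\otimes(i-1)}\otimes(\nu_a-\nu_b)\otimes\nu_a^{\otimes(d-i)}. \tag{4}
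$$
By (a), this has norm at most $d\,|\nu_a-\nu_b|_H=d^{n+1}M_n(P_a-P_b)$. Test functions of the form $\sum_if(x^i)$ give equality. The inequality in (b) is (3). ∎

The next lemma is a nonlinear Perron–Frobenius statement. Eigenvectors of $W$ were introduced by Völlering [17], who constructs them by a fixed-point argument under a non-degeneracy assumption.

**Lemma 2.**

(a) *If $\sigma\ne0$ is a pseudometric and $W^j\sigma\ge s^j\sigma$ for some $j\ge1$ and $s\ge0$, then $s\le\kappa$.*

(b) *There is a pseudometric $\rho_*$ with $W\rho_*=\kappa\rho_*$ and $\max\rho_*=1$.*

*Proof.* For $\beta>\kappa$, choose a metric $\rho$ with $W\rho\le\beta\rho$. Every pseudometric $\sigma$ is at most a multiple of $\rho$, so
$$
W^n\sigma=O(\beta^n). \tag{5}
$$
Iterating the hypothesis of (a) and comparing with (5) gives $s\le\beta$. This proves (a).

For (b), the pseudometrics with $\sum_{a,b}\rho(a,b)=1$ form a compact convex set. For $\eta>0$, Brouwer's theorem gives an element $\sigma_\eta$ of this set with $W\sigma_\eta+\eta\rho_0=s_\eta\sigma_\eta$ for some $s_\eta>0$. This $\sigma_\eta$ is a metric, so $s_\eta\ge\kappa$. A subsequential limit as $\eta\to0$ satisfies $W\sigma=s\sigma$ with $\sigma\ne0$ and $s\ge\kappa$. By (a), $s=\kappa$. ∎

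*Remark.* By dynamic programming, $(W^n\rho_0)(a,b)$ is the least probability that two copies of the chain, started at $a$ and $b$, disagree at time $n$ under a step-by-step Markovian coupling. Since $W^n\rho_0\ge\kappa^n\rho_*$, (5) shows that $\kappa$ is the optimal rate of such couplings.

**Lemma 3.** *The limit $\lambda_d=\lim\theta_n^{1/n}$ exists, and $\theta_n\ge\lambda_d^n$ for all $n$. Moreover,*
$$
\lambda=\lambda_1\le\lambda_2\le\dots\le\kappa\le\theta.
$$

*Proof.* Couple level $n$ optimally. Then, independently below each of its vertices, couple optimally the levels at distance $m$. This gives $\theta_{n+m}\le\theta_n\theta_m$, and Fekete's lemma applies.

Now apply one uniformly random automorphism of the tree to both halves of an optimal coupling of $\mu_a^n$ and $\mu_b^n$. The result is a *symmetric* optimal coupling, in which every vertex of $L_n$ disagrees with probability $\rho_n(a,b)$. Restricting it to a $(d-1)$-ary subtree shows that $\theta_n$ is nondecreasing in $d$.

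For $d=1$, the Markov contraction lemma identifies $\theta_n$ with the norm of $P^n$ on balanced vectors, so $\lambda_1=\lambda$. Lemma 1 gives $\rho_n\le W^n\rho_0$, so $\lambda_d\le\kappa$ by (5). Finally, $W\rho_0\le\theta\rho_0$. ∎

## 3 The threshold

From now on $d\ge2$. Fix a root distribution with smallest atom $p_{\min}>0$. Let $V_n$ be the largest variance of a $1$-Lipschitz function on $\Omega^{T_n}$.

**Theorem 4.** *The pair $(P,d)$ is concentrated if and only if $d\lambda_d^2<1$. Equivalently, it is concentrated if and only if $\theta_n<d^{-n/2}$ for some $n$. If $d\lambda_d^2\ge1$, then*
$$
V_n=N^{2+2\log_d\lambda_d+o(1)}.
$$

*Proof.* The two criteria are equivalent by Lemma 3. For the upper bounds we use a coupling matrix, as in [2, 15].

Fix $\beta>\lambda_d$ and choose $m$ with $\theta_m\le\beta^m$. Couple two processes with different root states as follows. Draw level $m$ from a symmetric optimal coupling, and fill in the intermediate levels of each copy from their conditional law. Repeat independently below each vertex of level $m$ at which the copies disagree, and keep the copies equal below the other vertices. A vertex at depth $k$ then disagrees with probability at most
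$$
\theta_m^{\lfloor k/m\rfloor}\le C_0\beta^k,\qquad C_0=\max(1,\beta^{-m}).
$$

Reveal the vertices in breadth-first order. Given the earlier values, the value at $u$ affects only the subtree of $u$. The Doob martingale increment of $f$ at $u$ therefore lies in an interval of length at most $(A\ell)_u$, where
$$
A=C_0\sum_{k\ge0}\beta^kQ^k,\qquad (Q\ell)_u=\sum_{v\text{ child of }u}\ell_v .
$$
We have $\|Q\|_2\le\sqrt d$. If $d\lambda_d^2<1$, take $\beta<d^{-1/2}$. The Azuma–Hoeffding inequality then gives (2) with $C=C_0/(1-\beta\sqrt d)$.

If $d\lambda_d^2\ge1$, then $(d\beta)^2>d$. For $\ell\equiv1$ we get
$$
V_n\le\|A\ell\|_2^2=O\Big(\sum_{j\le n}d^{n-j}(d\beta)^{2j}\Big)=O\big((d\beta)^{2n}\big).
$$

For the lower bounds, conditioning on the root gives
$$
\operatorname{Var}f\ge\tfrac12p_{\min}\big(\mathbb E[f\mid X_o=a]-\mathbb E[f\mid X_o=b]\big)^2. \tag{6}
$$
By Lemma 3, for each $k$ there are states $a_k,b_k$ and a $1$-Lipschitz $f_k$ on $\Omega^{L_k}$ with $(\mu^k_{a_k}-\mu^k_{b_k})f_k\ge(d\lambda_d)^k$. Hence $V_n\ge\frac12p_{\min}(d\lambda_d)^{2n}$. Letting $\beta\downarrow\lambda_d$ in the upper bound gives the exponent.

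It remains to disprove (2) when $d\lambda_d^2\ge1$, including the case of equality. Some pair $(a_k,b_k)$ occurs for infinitely many $k$. Let $f$ be the sum of $d^{-k/2}f_k(x_{L_k})$ over $j$ such values of $k$. Then $\|\ell\|_2^2=j$, while (6) gives $\operatorname{Var}f\ge\frac12p_{\min}j^2$. Since (2) implies $\operatorname{Var}f\le C^2\|\ell\|_2^2$, it fails for large $j$. ∎

## 4 Trees of large degree

### 4.1 Statement of result

If $\kappa=0$, then every $\lambda_d$ vanishes. Suppose that $\kappa>0$, and let $r$ be the smallest positive value of $\rho_*$. Put
$$
K=\sqrt{\log(eq\theta/\kappa)},\qquad B=3K/r.
$$

**Theorem 5.** *If $\kappa\sqrt d\ge2B$, then*
$$
\kappa-\frac B{\sqrt d}\le\lambda_d\le\kappa .
$$
*In particular, $\lambda_d\uparrow\kappa$. The pair $(P,d)$ is concentrated if $d\kappa^2<1$, and it is not concentrated if $d\kappa^2\ge4B^2$.*

*Remark.* Suppose that $P$ is diluted to $\varepsilon P+(1-\varepsilon)\Pi$, where $\Pi$ has equal columns. Then $W$, $\kappa$ and $\theta$ are multiplied by $\varepsilon$, and $B$ is unchanged. So along such a family the threshold is at $d\kappa^2\asymp1$, uniformly in $d$, whatever the value of $\lambda$.

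### 4.2 Proof of Theorem 5

We construct estimators of the root with very small Lipschitz constant. The scheme is recursive, like the reconstruction algorithms of Mossel [12] (see also [7]). In place of hard decisions we use soft-thresholded estimates of the $\rho_*$-distance to each state. This keeps the error from accumulating, at a cost of only $O(d^{-1/2})$ in the rate.

Write $\rho=\rho_*$ and
$$
s=\frac K{\sqrt d},\qquad \kappa'=\kappa-\frac{3s}r,\qquad \delta=\frac s{2\theta}.
$$
The hypothesis gives $\kappa'\ge\kappa/2$ and $\delta\le\kappa r/(12\theta)\le1/12$.

**Claim.** *For every $n$ and every $\varphi:\Omega\to[0,1]$ that is $1$-Lipschitz for $\rho$, there is an $F:\Omega^{L_n}\to[0,1]$ with Hamming Lipschitz constant at most $(d\kappa')^{-n}$ such that*
$$
|\mu_c^nF-\varphi(c)|\le\delta\qquad\text{for all }c\in\Omega.
$$

For $n=0$, take $F=\varphi$. Assume that the claim holds for $n$. For each pair $(a,b)$, duality gives a $1$-Lipschitz $\varphi_{ab}:\Omega\to[0,1]$ with
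$$
(P_a-P_b)\varphi_{ab}=\kappa\rho(a,b).
$$
Let $F_{ab}$ be the function that the claim provides for $\varphi_{ab}$. On $\Omega^{L_{n+1}}$, define
$$
S_{ab}(x)=\frac1d\sum_{i=1}^dF_{ab}(x^i)-\nu_b^nF_{ab},\qquad D_b=\Big(\max_aS_{ab}-s\Big)_+,
$$
$$
F=\min\Big\{1,\ \min_b\Big(\varphi(b)+\frac{D_b}{\kappa'}\Big)\Big\}.
$$
Changing one coordinate changes each $S_{ab}$ by at most $d^{-1}(d\kappa')^{-n}$. Hence $F$ has Lipschitz constant at most $(d\kappa')^{-n-1}$. It takes values in $[0,1]$.

Fix a root state $c$, and let $\mathbb E$ denote expectation under $\mu_c^{n+1}$. Then $\mathbb ES_{ab}=(\nu_c^n-\nu_b^n)F_{ab}$. In particular, $\mathbb ES_{ac}=0$ for every $a$. The function $c'\mapsto\mu^n_{c'}F_{cb}-\varphi_{cb}(c')$ has oscillation at most $2\delta$, so for every $b$,
$$
\mathbb ES_{cb}\ge\kappa\rho(c,b)-2\delta\theta=\kappa\rho(c,b)-s.
$$
Put $Z=\max_{a,b}|S_{ab}-\mathbb ES_{ab}|$ and $\xi=(Z-s)_+$. We assert that
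$$
D_c\le\xi,\qquad D_b\ge\kappa'\rho(c,b)-\xi\quad\text{for all }b. \tag{7}
$$
The first inequality holds because $\mathbb ES_{ac}=0$. The second is trivial if $\rho(c,b)=0$. Otherwise $\rho(c,b)\ge r$, and
$$
D_b\ge S_{cb}-s\ge\kappa\rho(c,b)-3s-\xi\ge\kappa'\rho(c,b)-\xi.
$$
Since $\varphi(b)+\rho(c,b)\ge\varphi(c)$, (7) implies that $|F-\varphi(c)|\le\xi/\kappa'$.

Up to a constant, each $S_{ab}$ is an average of $d$ independent variables with values in $[0,1]$. Hoeffding's inequality and a union bound give
$$
\mathbb E\xi\le\int_s^\infty2q^2e^{-2dt^2}\,dt\le\frac{q^2e^{-2K^2}}{2K^2}\,s=\frac{\kappa^2s}{2e^2\theta^2K^2}\le\frac{\kappa s}{4\theta}\le\kappa'\delta .
$$
Here we used $K\ge1$ and $\kappa\le\theta$. Thus $|\mathbb EF-\varphi(c)|\le\delta$, which proves the claim.

Now choose $a,b$ with $\rho(a,b)=1$, and apply the claim to $\varphi=\rho(\cdot,b)$. We get $(\mu_a^n-\mu_b^n)F\ge1-2\delta\ge5/6$, so $\theta_n\ge\frac56(\kappa')^n$. Therefore $\lambda_d\ge\kappa'=\kappa-B/\sqrt d$.

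The remaining assertions follow from Lemma 3 and Theorem 4, because $\kappa\sqrt d\ge2B$ implies $\lambda_d\sqrt d\ge B>1$. ∎

## 5 Cases of equality

We next ask when $\lambda_d$ equals one of its two bounds.

**Theorem 6.**

(a) *Non-reconstruction on the $d$-ary tree implies $\lambda_d=\lambda$. In that case $(P,d)$ is concentrated if and only if $d\lambda^2<1$.*

(b) *Suppose that some state $c$ has $P(c\mid a)>0$ for all $a$. Then either $\lambda=\kappa$, or $\lambda_d<\kappa$ for every $d$.*

The concentration statement in (a) overlaps with what follows from [16], but it needs neither reversibility nor a connectivity condition. Both parts rest on one lemma. Let
$$
\omega=\liminf_n\sum_x\min_a\nu_a^n(x),\qquad\gamma=\omega^{d-1}.
$$

**Lemma 7.** *Suppose that $\lambda_d>0$. There is a nonzero seminorm $M\le\|\cdot\|$ on balanced vectors such that, with $\sigma(a,b)=M(e_a-e_b)$,*
$$
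\lambda_d\,\sigma(a,b)=M(P_a-P_b), \tag{8}
$$
$$
\lambda_d\,M(h)\le\gamma M(Ph)+(1-\gamma)\lambda_d\,|h|_\sigma . \tag{9}
$$

*Proof.* Fix $\omega'\in(0,\omega)$, or $\omega'=0$ if $\omega=0$, and put $\gamma'=(\omega')^{d-1}$. For large $n$ there is a distribution $\pi$ with $\nu_a^n\ge\omega'\pi$ for all $a$. In each term of (4), the product of the $d-1$ factors other than $\nu_a-\nu_b$ is then $\gamma'\pi^{\otimes(d-1)}$ plus a positive measure of mass $1-\gamma'$.

Write $h=\sum J(a,b)(e_a-e_b)$ with $J\ge0$, and sum (4) with the weights $J(a,b)$. The parts containing $\gamma'\pi^{\otimes(d-1)}$ combine linearly, and by Lemma 1 their sum has norm at most $\gamma'd^{n+1}M_n(Ph)$. The other parts have total norm at most $(1-\gamma')d^{n+1}\sum J(a,b)\rho_{n+1}(a,b)$. Minimizing over $J$, we obtain for all large $n$
$$
M_{n+1}(h)\le\gamma'M_n(Ph)+(1-\gamma')\,|h|_{\rho_{n+1}}. \tag{10}
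$$

For $z>\lambda_d$, let
$$
M^z=\frac{\sum_nz^{-n}M_n}{\sum_nz^{-n}\theta_n}.
$$
These seminorms are bounded by $\|\cdot\|$, and $\sum_{a,b}M^z(e_a-e_b)\ge1$. So along some sequence $z\downarrow\lambda_d$ they converge to a nonzero seminorm $M$. The denominator tends to infinity, because $\theta_n\ge\lambda_d^n$. Any finite number of terms is therefore negligible in the limit.

Summing the identity of Lemma 1(b) with the weights $z^{-n}$ gives (8). By (1), the map $\rho\mapsto|h|_\rho$ is a minimum of linear functions, so it is superadditive. Summing (10) therefore gives (9) with $\gamma'$ in place of $\gamma$. Finally, let $\gamma'\to\gamma$. ∎

*Proof of Theorem 6.* If $\lambda_d=0$, then $\lambda=0$, and both parts are clear for this $d$. So assume that $\lambda_d>0$.

(a) For any fixed state $b$,
$$
\sum_x\min_a\nu_a^n(x)\ge1-\sum_a\|\nu_b^n-\nu_a^n\|,
$$
so non-reconstruction gives $\gamma=1$. Iterating (9) yields $\lambda_d^jM(h)\le M(P^jh)\le\|P^jh\|$. Taking $h$ with $M(h)>0$ gives $\lambda_d\le\lambda$.

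(b) Here $\omega\ge\min_aP(c\mid a)$, so $\gamma>0$. Suppose that $\lambda_d=\kappa$. By (8) and (3) we have $\kappa\sigma\le W\sigma$. Hence $\kappa^{-j}W^j\sigma$ is nondecreasing in $j$. If it eventually exceeded $\sigma$ at every pair where $\sigma>0$, we would have $W^j\sigma\ge s^j\sigma$ for some $j$ and some $s>\kappa$. This contradicts Lemma 2(a). So there is a pair with
$$
\sigma(a,b)>0\qquad\text{and}\qquad(W^j\sigma)(a,b)=\kappa^j\sigma(a,b)\quad\text{for all }j.
$$
Let $h_j=P^j(e_a-e_b)$. Repeated use of $|Ph|_\rho\le|h|_{W\rho}$ gives $|h_j|_\sigma\le\kappa^j\sigma(a,b)$.

We show by induction that $M(h_j)\ge\kappa^j\sigma(a,b)$. This holds for $j=0$. If it holds for $j$, then (9) gives
$$
\gamma M(h_{j+1})\ge\kappa M(h_j)-(1-\gamma)\kappa\,|h_j|_\sigma\ge\gamma\kappa^{j+1}\sigma(a,b).
$$
Thus $\|h_j\|\ge\kappa^j\sigma(a,b)$ for all $j$, and so $\lambda\ge\kappa$. ∎

## 6 Failure below the Kesten–Stigum bound

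### 6.1 Three states

With two states, $\lambda=\theta$, so all the rates in Lemma 3 coincide. Three states suffice to separate them. Let $\Omega=\{-1,0,1\}$ and $0<\varepsilon\le\frac14$, and set
$$
P_a=p+a\varepsilon w,\qquad p=(\tfrac14,\tfrac12,\tfrac14),\qquad w=(1,-2,1).
$$
Every $P_a$ has mean zero, so $P^2e_a=p$ for all $a$. Hence $\lambda=0$, and the states of any two vertices at distance at least three are independent.

**Theorem 8.** *This kernel has $\kappa=2\varepsilon$, and*
$$
\lambda_d\le2\varepsilon-\frac1{4\sqrt d}\quad\text{if }\ \varepsilon\sqrt d\ge\tfrac14,\qquad\qquad\lambda_d\ge2\varepsilon-\frac{11}{\sqrt d}\quad\text{if }\ \varepsilon\sqrt d\ge11 .
$$
*The process is concentrated if $\varepsilon\sqrt d<5/8$. If $\varepsilon\sqrt d\ge11$, it is not concentrated, and $V_n\ge N^{2-2\log_d(1/\varepsilon)-o(1)}$.*

So the order $d^{-1/2}$ in Theorem 5 is sharp. The condition $d\kappa^2<1$, which here reads $\varepsilon\sqrt d<1/2$, is not necessary. For fixed $\varepsilon$, the variance exponent tends to its largest possible value $2$ as $d\to\infty$.

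*Proof.* Let $\rho(a,b)=|a-b|/2$. Then $|w|_\rho=1$, as is seen from the decomposition $w=(e_1-e_0)+(e_{-1}-e_0)$ and the test function $|a|/2$. Hence $W\rho=2\varepsilon\rho$, and $\kappa=2\varepsilon$ by Lemma 2(a). We may take $\rho_*=\rho$. Then $r=\frac12$ and $\theta=4\varepsilon$, so $B=6\sqrt{\log6e}<11$. Theorem 5 gives the lower bound.

For the upper bound, write $\nu_a^n=\nu+a\zeta_n$, where $\nu=\sum_cp(c)\mu_c^n$ and $\zeta_n=\varepsilon\sum_cw(c)\mu_c^n$. By Lemma 1(b), $\theta_{n+1}=2d^{-n}|\zeta_n|_H$. Moreover,
$$
\zeta_{n+1}=\varepsilon\int_0^1\frac{\partial}{\partial t}\Big[(\nu+t\zeta_n)^{\otimes d}+(\nu-t\zeta_n)^{\otimes d}\Big]\,dt .
$$
The integrand is a sum of $d$ terms. Up to the order of the factors, each of them is $\zeta_n\otimes\pi_t$, where
$$
\pi_t=(\nu+t\zeta_n)^{\otimes(d-1)}-(\nu-t\zeta_n)^{\otimes(d-1)}.
$$
The measures $\nu\pm t\zeta_n$ are the images of the Bernoulli$(\frac12\pm2t\varepsilon)$ laws under one Markov kernel. These two laws have Hellinger affinity $(1-16t^2\varepsilon^2)^{1/2}$. Therefore
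$$
\|\pi_t\|\le\sqrt{1-(1-16t^2\varepsilon^2)^{d-1}}\le\min(1,\,4t\varepsilon\sqrt d).
$$
If $4\varepsilon\sqrt d\ge1$, Lemma 1(a) now gives
$$
|\zeta_{n+1}|_H\le2\varepsilon d\,|\zeta_n|_H\int_0^1\min(1,4t\varepsilon\sqrt d)\,dt=d\Big(2\varepsilon-\frac1{4\sqrt d}\Big)|\zeta_n|_H .
$$
This is the upper bound. The last assertions follow from Theorem 4. We use $\lambda_d\le\kappa$ when $\varepsilon\sqrt d<\frac14$, and $\lambda_d\ge\varepsilon$ when $\varepsilon\sqrt d\ge11$. ∎

### 6.2 The binary tree

The preceding example has large degree and is not reversible. Neither feature is needed.

**Theorem 9.** *Let $P$ be the simple random walk on a $k$-regular graph of girth greater than $4m$, where $k\ge3000$ and $m\ge12$. Then $\lambda_2\ge10^{-1/m}$.*

*Consequently, for every $\varepsilon>0$ there is a reversible kernel with $\lambda<\varepsilon$ such that, on the binary tree, $V_n\ge N^{2-\varepsilon}$ for all large $n$.*

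*Proof.* Let $R=2^m=|L_m|$. Call the children of the root $1$ and $2$, and call the children of vertex $1$ by the names $11$ and $12$. For $i\in\{11,12,2\}$, let $L^i$ be the part of $L_m$ below $i$. Each $L^i$ has at least $R/4$ elements. By the girth assumption, balls of radius $m$ in the graph are trees, and a non-backtracking path of length at most $2m$ is the unique geodesic between its ends.

*One block.* A *frame* at a state $a$ consists of distinct neighbours $a_1,a_2$ of $a$, together with distinct neighbours $a_{11},a_{12}$ of $a_1$ other than $a$. A state $y$ is *beyond* $a_i$ if it is within distance $m$ of $a$ and the geodesic from $a$ to $y$ passes through $a_i$. Let $G(a)$ be the set of $z\in\Omega^{L_m}$ for which some frame at $a$ has the following property: for each $i\in\{11,12,2\}$, the state $z_u$ is beyond $a_i$ for at least $9/10$ of the vertices $u\in L^i$.

Suppose that $y_{11},y_{12},y_2$ are beyond $a_{11},a_{12},a_2$ respectively. Then $a$ is the first point on the geodesic from $y_{11}$ to $y_2$ that is not on the geodesic from $y_{11}$ to $y_{12}$. So the triple determines $a$.

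Now let $z\in G(a)$ and $z'\in G(b)$ with $a\ne b$, and fix frames witnessing this. By the previous paragraph, there is an $i$ such that $z_u\ne z'_u$ for every $u\in L^i$ at which $z_u$ is beyond $a_i$ and $z'_u$ is beyond $b_i$. Hence $z$ and $z'$ differ in at least $\frac8{10}|L^i|\ge R/5$ coordinates.

Next we bound $\mu_a^m(G(a))$ from below. The states $X_1,X_2,X_{11},X_{12}$ fail to form a frame with probability at most $4/k$. If they form one and $u\in L^i$, then $X_u$ is beyond $X_i$ unless the walk from $i$ to $u$ visits the state of the parent of $i$. This has probability at most $1/(k-1)$, which is the chance that a walk on the $k$-regular tree ever visits a given neighbour of its starting point. By Markov's inequality,
$$
1-\mu_a^m(G(a))\le\frac4k+\frac{30}{k-1}\le\frac1{80}.
$$

*Iteration.* Define $G_j(a)\subset\Omega^{L_{jm}}$ recursively, starting from $G_0(a)=\{a\}$. A configuration $x=(x^u)_{u\in L_m}$ belongs to $G_{j+1}(a)$ if there is a $z\in G(a)$ such that $x^u\in G_j(z_u)$ for all but at most $R/20$ of the vertices $u$. Since $R/5-2\cdot R/20=R/10$, induction shows that $G_j(a)$ and $G_j(b)$ are at Hamming distance at least $(R/10)^j$ whenever $a\ne b$.

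We also have $\mu_a^{jm}(G_j(a))\ge39/40$ for all $a$ and $j$. For the induction step, take $z=X_{L_m}$. Given $z$, the events $\{x^u\notin G_j(z_u)\}$ are independent, and each has probability at most $1/40$. By Hoeffding's inequality, the total failure probability is at most $\frac1{80}+e^{-R/800}\le\frac1{40}$.

It follows that every coupling of $\mu_a^{jm}$ and $\mu_b^{jm}$ has expected Hamming distance at least $\frac{19}{20}(R/10)^j$. Thus $\theta_{jm}\ge\frac{19}{20}10^{-j}$, and $\lambda_2\ge10^{-1/m}$.

For the last statement we use the graphs of Lubotzky, Phillips and Sarnak [9]. For every $k$ such that $k-1$ is a prime congruent to $1$ modulo $4$, they construct non-bipartite $k$-regular graphs of arbitrarily large girth with $\lambda\le2\sqrt{k-1}/k$. Take $k$ and $m$ large and apply Theorem 4. ∎

We do not know a closed formula for $\lambda_d$ at a fixed $d$ in the reconstruction regime when $\lambda<\kappa$. At the critical point $d\lambda_d^2=1$, Theorem 4 shows that (2) fails, but it determines $V_n$ only up to a factor $N^{o(1)}$.
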